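# Asymptotically sharp limits on the number of clusters in sparse mixtures of linear mixed-effects models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many clusters a mixture of linear mixed-effects models (LMM) can identify from $m$ waves per subject, when each cluster has at most $s$ active covariates and at most $d$ random effects. The question is motivated by the clustering method of Yang and Wu (2023), whose guarantees concern a single cluster. Suppose that covariates take $K$ equally spaced values, every covariate history is possible, and $s>m$. We construct indistinguishable mixtures with at most $(2K)^{\Phi}$ clusters, where $\Phi=ms^2/(s-m)$ for $s\le 2m$ and $\Phi=4m^2$ for $s\ge2m$. We prove that this exponent is optimal to first order in two regimes. For fixed $m\ge3$, $s$ and $d<m$, it is correct within a factor $1-4/m$ as $K\to\infty$. For every $K$, including binary covariates, it is correct within a factor $1+o(1)$ when $m\to\infty$, $d=o(m)$ and $s-m=o(m/\log m)$. If the design is only bounded and satisfies a conditional eigenvalue condition, and $d\ge m+2$, identifiability first fails at exactly $2^{\lfloor m/2\rfloor}$ clusters in the worst case. Below that number, for bounded and separated parameters, a constrained likelihood estimator attains squared error $O_p\{\log(np)/n\}$ from $n$ unlabeled subjects and $p$ covariates.

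**KEYWORDS**
discrete covariates, geometry of numbers, identifiability, linear mixed-effects models, model-based clustering

## 1 | INTRODUCTION

Subjects in a longitudinal study often fall into groups that respond to different covariates. Yang and Wu (2023) fit such data with a mixture of LMM and select fixed and random effects in every cluster. Their simulations include binary and ordinal covariates, and their application finds three clusters from three waves. For bounded numbers of active effects, they prove a squared error of order $(\log p+\log q)/n$ and sparsistency, where the numbers $p$ and $q$ of candidate fixed and random effects may grow exponentially. Both theorems concern one cluster. The mixture theory of Du *et al.* (2013) keeps $p$ and $q$ fixed.

We ask to how many clusters such guarantees can be extended. A short series of waves shows only a projection of the cluster parameters, and discrete covariates offer only finitely many projections. With enough clusters, different mixtures therefore generate the same data.

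Hennig (2000) showed that a mixture of regressions is identifiable when it has fewer clusters than the number of hyperplanes needed to cover the covariates. For $K$-level covariates this allows $K-1$ clusters. Grün and Leisch (2008) gave sufficient conditions that include repeated measurements. Hermann and Holzmann (2023) and Botosaru and Powell (2026) studied which moments of random coefficients are identified under limited covariate variation.

The closest geometric results come from discrete tomography. Heppes (1956) showed that two point sets with the same projections along $M$ lines have at least $M$ points each. Alpers and Larman (2015) obtained, by counting, such sets with $O(M^{k+1+\epsilon})$ points in dimension $k$, for suitable lines. Our construction adapts their counting idea. The difficulty is the converse. When $s=m+1$, for instance, Heppes's bound gives at most $K^{m^2}$ clusters, whereas we show that the threshold is $K^{(1+o(1))m^3}$.

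This paper makes three contributions. First, we determine the leading term of the exponent, including its dependence on sparsity, for covariates with many levels. Second, we determine it for any number of levels when $s$ is close to $m$. Third, we find the exact threshold under an eigenvalue condition alone, and extend the rate and sparsistency guarantees to unknown labels below it. We know of no published matching bounds for these problems.

Section 2 defines the threshold, and Section 3 treats $K$-level covariates. Section 4 covers general designs and estimation. Section 5 gives a three-wave example, and Section 6 concludes. All proofs are in the Supporting Information, which follows the references.

## 2 | MIXTURE OF LMM WITH SPARSE FIXED AND RANDOM EFFECTS

We observe $n$ independent copies of $(X,y)$. The matrix $X$ is $m\times p$, its rows $x_1,\dots,x_m$ are the waves, and its column $0$ is the intercept. Every covariate is a candidate for both kinds of effect, so $q=p$. Independently of $X$, a subject belongs to cluster $g$ with probability $\pi_g$, and then

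$$y\mid X\sim N(X\beta_g,\;X\Psi_gX^T+\sigma_g^2I_m).\tag{1}$$

In the notation of Yang and Wu, $\Psi_g=\sigma_g^2D_g$.

Let $1\le d\le s\le p$. A component $\theta=(\beta,\Psi,\sigma^2)$ with $\sigma^2>0$ is *sparse* if:

- $\Psi$ is positive definite on an index set $T\ni0$ with $|T|\le d$, and zero elsewhere;
- its *active set* $T\cup\operatorname{supp}\beta$ has at most $s$ elements.

The *threshold* $G^*$ is the least $G$ for which two different mixing distributions, each with at most $G$ sparse components, give the same law of $(X,y)$. We put $G^*=\infty$ if there is no such $G$. No estimator is consistent for all mixtures with at most $G^*$ clusters.

We consider two conditions on the design, each with a constant $\kappa>0$. Both allow serial dependence. Both exclude covariates, other than the intercept, that are deterministic or constant in time.

**(D1) $K$-level design.** The covariates take values in $\{0,\dots,K-1\}$, with $K\ge2$. For every set $J$ of nonintercept columns, each of the $K^{m|J|}$ possible arrays has probability at least $\kappa^{|J|}$.

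**(D2) Regular design.** The entries are bounded in absolute value by $1/\kappa$. For every wave $t$ and index set $J$,
$$E(x_{tJ}x_{tJ}^T\mid x_1,\dots,x_{t-1})\succeq\kappa^{|J|}I.$$

## 3 | NUMBER OF CLUSTERS IDENTIFIED BY $K$-LEVEL COVARIATES

### 3.1 | Construction

For $s>m$, define

$$\Phi=\min_{m<k\le s}\frac{mk^2}{k-m}=\begin{cases}ms^2/(s-m),&s\le2m,\\ 4m^2,&s\ge 2m.\end{cases}\tag{2}$$

**Theorem 1** (Indistinguishable mixtures). *Assume (D1). If $s\le m$ and $d<m$, then $G^*=\infty$. If $s>m$ and $k=\min(s,2m)$, then*
$$G^*\le\{(2k)^{1/k}K\}^{\Phi}\le(2K)^\Phi .$$
*This bound is witnessed by two mixtures of which exactly one has a cluster with $\beta=0$.*

At this size, both estimation and recovery of the zero coefficients are impossible. The proof, in Section S2, places signed weights on an integer box and compares the numbers of unknowns and equations.

### 3.2 | Asymptotic sharpness

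**Theorem 2** (Many levels). *Assume (D1), $3\le m<s$ and $d<m$. There are constants $c,C>0$, depending only on $s$, such that*
$$G^*\ge \frac{cK^{\varphi}}{(\log K)^{C}},\qquad \varphi=\min_{m<k\le s}\frac{(m-1)(k-1)(k-2)}{k-m}\ \ge\ \Big(1-\frac4m\Big)\Phi .$$

In particular, for $s\ge2m$ and $d<m$,
$$4m^2-16m\le\liminf_{K\to\infty}\frac{\log G^*}{\log K}\le\limsup_{K\to\infty}\frac{\log G^*}{\log K}\le4m^2 .$$
To first order, sparsity thus helps only below $s=2m$, and fewer than $m$ random effects cost nothing.

The proof considers the cones of directions in which a given cluster is extreme. We cut these cones by integer hyperplanes, one at a time. Wide cones can be cut with short normal vectors. Narrow cones need long ones, but there must then be many cones. Balancing the two effects reproduces the minimum in (2). The details are in Section S3.

**Theorem 3** (Any number of levels). *Assume (D1). Let $m\to\infty$ with $d=o(m)$ and $1\le s-m=o(m/\log m)$. Then, uniformly in $K\ge2$,*
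$$\log G^*=\{1+o(1)\}\,\Phi\log K=\{1+o(1)\}\,\frac{m^3\log K}{s-m}.$$

With binary covariates and $d=o(m)$, the threshold is therefore infinite at $s=m$, equals $2^{(1+o(1))m^3}$ at $s=m+1$, and equals $2^{(1/2+o(1))m^3}$ at $s=m+2$. The proof uses random congruences to build subspaces spanned by $K$-level vectors. It then bounds the number of clusters from below through the number of chambers of a hyperplane arrangement (Section S4).

## 4 | REGULAR DESIGNS AND ESTIMATION WITH UNKNOWN LABELS

Theory for penalized LMM commonly rests on eigenvalue conditions. Such a condition protects far fewer clusters than (D1).

**Theorem 4** (Exact worst-case threshold). *Let $m\ge2$. Under (D2), $G^*\ge2^{\lfloor m/2\rfloor}$. If $d\ge m+2$, equality holds for a design with independent and identically distributed waves that satisfies (D2) with $\kappa$ independent of $p$. In that example, no cluster of one mixture has the same set of random effects as a cluster of the other.*

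The exponent is $\lfloor m/2\rfloor$ because a covariance can require two waves to be seen. The proof (Section S5) adapts two familiar devices to random effects. These are the halving argument, used for example by Gandikota *et al.* (2021), and the parity construction that Alpers and Larman (2015) attribute to Lorentz.

For estimation, let $\mathcal P$ be the set of mixtures of exactly $G$ sparse components such that
$$\pi_g\ge\kappa,\quad \|\theta_g\|\le1/\kappa,\quad \sigma_g^2\ge\kappa,\quad (\Psi_g)_{T_gT_g}\succeq\kappa I,\quad \|\theta_g-\theta_{g'}\|\ge\kappa\ \ (g\ne g').$$

**Theorem 5** (Rate of convergence and sparsistency). *Fix $m\ge2$, $s$, $d$, $G$ and $\kappa$, and let $\log p=o(n)$. Assume one of the following:*

*(a) (D2) holds and $G<2^{\lfloor m/2\rfloor}$;*

*(b) (D1) holds with $K$ fixed, $m\ge3$, and $G$ is below the threshold of the first $m-2$ waves.*

*Then the maximum likelihood estimator over $\mathcal P$ satisfies, after relabeling and uniformly over true values in $\mathcal P$,*
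$$\sum_{g=1}^G\big(|\hat\pi_g-\pi_g|^2+\|\hat\theta_g-\theta_g\|^2\big)=O_p\{\log(np)/n\}.$$
*With probability tending to one, it selects the random effects of every cluster correctly. If the nonzero fixed effects are at least $\kappa$ in absolute value, thresholding at $\kappa/2$ selects them correctly too.*

When $p$ is at least a power of $n$, this is the order that Yang and Wu obtained for one cluster. By Theorem 4, the range of $G$ in (a) cannot be enlarged in general. The estimator searches over supports, and we make no claim about the penalized EM algorithm. Section S6 contains the proof.

## 5 | APPLICATION TO A THREE-WAVE DESIGN

Let $m=3$. At each wave, draw the covariate vector independently and uniformly from
$$(1,0,0,0),\quad(1,0,1,0),\quad(1,1,0,0),\quad(1,1,0,1).$$
This is a full-rank coding of a four-level factor. Take $\beta=0$, $\sigma^2=1$ and
$$\Psi_{\omega_0\omega_1}=\begin{pmatrix}1&-1&-\omega_0&0\\-1&2&\omega_0&-\omega_1\\-\omega_0&\omega_0&2\omega_0&0\\0&-\omega_1&0&2\omega_1\end{pmatrix},\qquad \omega_0,\omega_1\in\{0,1\}.$$

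The random part of the response has variance $1$ at every level. Its covariance is $1-\omega_0$ between the first two levels, $1-\omega_1$ between the last two, and zero otherwise. Three waves cannot complete both pairs. Hence the equal mixture of $\Psi_{00}$ and $\Psi_{11}$ gives the same data as the equal mixture of $\Psi_{01}$ and $\Psi_{10}$.

In the first population, one cluster has both of the last two random slopes and the other has neither. In the second, each cluster has exactly one. For every $n$, any selection method errs with probability at least $1/2$ in one of these populations. With known labels, each cluster can be estimated consistently by Theorem 5.

## 6 | CONCLUSION

We have bounded the number of clusters to which sparse LMM guarantees can be extended. Under the eigenvalue condition (D2), the worst-case threshold is $2^{\lfloor m/2\rfloor}$ when $d\ge m+2$. For $K$-level covariates, its exponent is $\Phi$ to first order in the regimes of Theorems 2 and 3. These are worst-case statements over the parameters. They do not contradict the single-cluster theorems of Yang and Wu, nor show that any particular fitted model is unidentified.

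Three questions are not settled here: (1) whether $\Phi$ is sharp for fixed $K$ when $s-m$ is proportional to $m$; (2) the leading constant when $d\ge m$; (3) the exact exponent for small $m$, where $\varphi$ and $\Phi$ differ substantially.

## SUPPORTING INFORMATION

### S1 | Invisible measures

Define the linear map $\Gamma_X(\theta)=(X\beta,\,X\Psi X^T+\sigma^2I)$. A finitely supported signed measure on sparse components is *invisible* if its image under $\Gamma_X$ is zero for almost every $X$. The next lemma is a standard strengthening of Yakowitz and Spragins (1968).

**Lemma 1.** *Distinct nondegenerate Gaussian densities are linearly independent over the polynomials.*

*Proof.* Suppose that $\sum_gP_ge^{R_g}=0$, with nonzero polynomials $P_g$ and distinct quadratics $R_g$ vanishing at the origin. On a generic line through the origin, the $P_g$ remain nonzero and the $R_g$ remain distinct. One term then dominates at infinity, a contradiction. ∎

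Two mixtures therefore give the same law exactly when their difference is invisible. An invisible measure has total mass zero, so its positive and negative parts normalize to two such mixtures. If $N^*$ is the least number of atoms of a nonzero invisible measure, then
$$N^*/2\le G^*\le N^*.\tag{3}$$

When $d<m$, the matrix $X\Psi X^T$ is singular. Thus $\sigma^2$ is the smallest eigenvalue of the covariance in (1), and $\Gamma_X(\theta)$ determines it. We use this fact repeatedly.

**Lemma 2.** *Under (D1), a nonzero invisible measure can be replaced by one with no more atoms whose active sets all lie in a single set of $s$ indices.*

*Proof.* Let $J$ be a maximal active set among the atoms. In every atom, set to zero the entries of $\beta$, and the rows and columns of $\Psi$, outside $J$. This has the same effect as setting the corresponding columns of $X$ to zero, so invisibility is preserved. By maximality, the atoms with active set $J$ keep their masses. ∎

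### S2 | Proof of Theorem 1

Suppose that $s\le m$ and $d<m$. Apply Lemma 2 and choose $X$ of full column rank on the remaining columns. Then $\Gamma_X$ is injective on the atoms, so no nonzero invisible measure exists.

Now let $s>m$. Give every component a unit-variance random intercept as its only random effect, and take $\sigma^2=1$. Let the first $k$ entries of $\beta$ range over $\{0,\dots,H-1\}^k$, with the others zero.

There are $K^{m(k-1)}$ designs on these columns, and each entry of $X\beta$ takes at most $kKH$ values. Invisibility thus imposes at most $(kK^kH)^m$ homogeneous linear equations on $H^k$ weights. A nonzero solution exists for
$$H=\big\lfloor(kK^k)^{m/(k-m)}\big\rfloor+1\le(2kK^k)^{m/(k-m)}.$$
By (3), $G^*\le H^k$, which gives the stated bound. Translation in $\beta$ preserves invisibility, so we may move one atom to $\beta=0$. ∎

### S3 | Proof of Theorem 2

In this section, constants depend only on an integer $k$. For an open convex cone $\Omega$, its *volume* $|\Omega|$ is that of its intersection with the unit ball. Its *diameter* is that of its intersection with the unit sphere.

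We use three classical facts in dimension $j$, where $\lambda_i$ denotes the successive minima of a lattice.

- *John's theorem.* A convex body lies between $z+E$ and $z+jE$, for some point $z$ and centered ellipsoid $E$.
- *Minkowski's second theorem.* $\lambda_1\cdots\lambda_j=O(\det\Lambda)$ for a lattice $\Lambda$.
- *Transference* (Banaszczyk, 1993). $\lambda_j(\Lambda)\lambda_1(\Lambda^*)\le j$ in any Euclidean norm, where $\Lambda^*$ is the dual lattice.

**Lemma 3** (One cut). *Let $3\le j\le k$, $0<\eta\le1$ and $0<w\le2$. Consider finitely many disjoint open convex cones in $\mathbb R^j$, with total volume at least $\eta$ and diameters in $(w/2,w]$. Let at most $2^k$ proper subspaces be forbidden. Then there are a nonzero $v\in\mathbb Z^j$ outside these subspaces and a subfamily of the cones such that:*

*(a) each cone in the subfamily satisfies $|\Omega\cap v^\perp|\ge c|\Omega|/w$, with the left side measured in $v^\perp$;*

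*(b) these sections have total volume at least $c\eta^2$;*

*(c) $v^\perp$ contains $j-1$ independent integer vectors of length $O(\eta^{-3}w^{-1/\{j(j-1)\}})$.*

*Proof.* Put $\epsilon=1/(256j)$ and $M=j^2(2^k+1)/\epsilon$. Put $A=C_1/\eta$ for a large constant $C_1$, and $Q=(A/w)^{1/j}\ge1$.

*Step 1: normals adapted to a direction.* For a unit vector $u$, write $v_\perp$ for the component of $v$ orthogonal to $u$, and define
$$\|v\|_u^2=|v_\perp|^2/Q^2+(v\cdot u)^2/(wQ)^2 .$$
Call $u$ bad if some nonzero $x\in\mathbb Z^j$ has dual norm at most $M$. Such an $x$ satisfies $|x|\le2M/(wQ)$ and $|x_\perp|\le M/Q$. The bad directions therefore have measure at most
$$\sum_{0<|x|\le2M/(wQ)}O\{(Q|x|)^{1-j}\}=O\{1/(wQ^j)\}=O(1/A).$$

If $u$ is good, transference gives $j$ independent integer vectors with $\|\cdot\|_u\le j/M$. Let $e\perp u$ be a unit vector. Round down the coordinates of $Qe$ in this basis, and add to each an integer in $\{0,\dots,2^k\}$. No nonzero polynomial of degree at most $2^k$ vanishes on the resulting grid. So the grid contains a point $v$ outside the forbidden subspaces. It satisfies $\|v-Qe\|_u\le\epsilon$, and hence
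$$|v|\le2Q,\qquad v\cdot e\ge Q/2,\qquad|v\cdot u|\le\epsilon wQ.\tag{4}$$

*Step 2: cutting a cone near its center.* Let $z+E$ be the John ellipsoid of the closure of $\Omega$ intersected with the unit ball. The cores $z+E/4$ are disjoint and have volume at least $(4j)^{-j}|\Omega|$. Discard the cones whose cores contain no point with a good direction. For large $C_1$, their total volume is at most $\eta/4$.

In a remaining cone, take a core point $\xi$ with good direction $u$. By convexity and the lower bound on the diameter, $\Omega$ contains a unit vector $u'$ with $|u'-u|=w/4$. Its component orthogonal to $u$ has length at least $w/8$. Since $u'-u\in2jE$, the vector $f=(u'-u)/(8j)$ satisfies
$$f\in E/4,\qquad|f|\le1,\qquad|f_\perp|\ge w/(64j).$$
Assign to $\Omega$ a vector $v$ from Step 1 with $e=f_\perp/|f_\perp|$. By (4),
$$|v\cdot f|\ge wQ/(128j)-\epsilon wQ=\epsilon wQ\ge|v\cdot\xi|.$$
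Hence $v^\perp$ meets the segment $[\xi-f,\xi+f]\subset z+E/2$.

The section of $z+E$ by $v^\perp$ then has volume at least $c\operatorname{vol}(E)$ divided by the width of $E$ in direction $v$. That width is at most $2w$, because $\Omega$ contains a unit vector of $v^\perp$. This proves (a). The sections are disjoint, so the cones assigned to any one $v$ have total volume $O(w)$.

*Step 3: choosing one normal.* Define $L$ by $w(QL)^{j-1}=c_1\eta$, for a small constant $c_1$. Then $L^{j-1}=c_1\eta Q/A$ and $L\le Q$.

Let $x$ be a primitive integer vector with $|x|\le L$. The lattice $x^\perp\cap\mathbb Z^j$ has determinant $|x|$. It contains $j-1$ independent vectors of the form $x_ie_l-x_le_i$, each of length at most $Q$. It thus has $O(Q^{j-1}/|x|)$ points of length at most $2Q$.

Summing over $x$, only $O\{(QL)^{j-1}\}$ assigned vectors are orthogonal to such an $x$. Discard the cones assigned to them. For small $c_1$, this removes volume at most $\eta/4$.

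Volume at least $\eta/2$ remains, shared among $O(Q^j)=O(A/w)$ vectors. Some $v$ receives at least $c\eta w/A$, and (a) then gives (b). The lattice $v^\perp\cap\mathbb Z^j$ has determinant at most $2Q$ and first minimum greater than $L$. Minkowski's theorem gives
$$\lambda_{j-1}=O(Q/L^{j-2})=O(LA/\eta)=O(\eta^{-2}Q^{1/(j-1)}),$$
which implies (c). ∎

**Proposition 1.** *Let $2\le a<k$ and $\gamma=\min_{a<i\le k}ai(i-1)/(i-a)$. Let $F\subset\mathbb R^k$ be nonempty with $|F|\le N$, where $N\ge3$. There is an integer $a\times k$ matrix $B$ such that:*

*(a) any $a$ of its columns are independent;*

*(b) its entries are at most $CN^{1/\gamma}(\log N)^C$ in absolute value;*

*(c) some $b^*\in F$ satisfies $Bb^*\ne Bb$ for all other $b\in F$.*

*Proof.* The normal cones
$$\{\xi:\xi\cdot b>\xi\cdot b'\text{ for all }b'\in F\setminus\{b\}\},\qquad b\in F,$$
are open, convex and disjoint, and cover almost all of $\mathbb R^k$. For (c), it suffices that the row space of $B$ meets one of them. Write $\lesssim$ and $\gtrsim$ for inequalities up to a factor $C(\log N)^C$.

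For $j=k,k-1,\dots,a$, we construct an integer $j\times k$ matrix $B_j$ in which any $a$ columns are independent. We also construct disjoint open convex cones in $\mathbb R^j$, and scales $w_i\le2$ for $i>j$, with these properties:

- $B_j^T$ maps each cone into a normal cone;
- the total volume is $\gtrsim1$;
- each volume is $\gtrsim(N\prod_{i>j}w_i)^{-1}$;
- if $j<k$, each diameter is $O(w_{j+1})$.

Start with $B_k=I$ and the normal cones that occupy at least a fraction $1/(2N)$ of the unit ball.

Suppose that stage $j>a$ is built. A cone of diameter $w$ has volume $O(w^{j-1})$, so the diameters fall into $O(\log N)$ dyadic ranges. Keep a range $(w_j/2,w_j]$ with total volume $\gtrsim1$. Then $w_j=O(w_{j+1})$ if $j<k$. Apply Lemma 3, forbidding the span of each set of $a$ columns of $B_j$.

Let $\rho$ be the length bound in Lemma 3(c). Every point of $v^\perp$ is within $j\rho$ of an integer point of $v^\perp$. Approximate in this way $R=2j^2\rho$ times an orthonormal basis of $v^\perp$. The resulting rows form an integer matrix $U$ with kernel $\mathbb Rv$ and singular values in $[R/2,3R/2]$.

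Put $B_{j-1}=UB_j$. Any $a$ columns remain independent because $v$ is not forbidden. Take as new cones the preimages of the sections under $U^T$. Volumes and diameters change only by bounded factors under this map, so stage $j-1$ has the required properties.

The matrix $B=B_a$ satisfies (a) and (c). A final cone has volume $O(w_{a+1}^{a-1})$, and so
$$w_{a+1}^{-(a-1)}\prod_{j>a}w_j^{-1}\lesssim N,\qquad\|B\|\lesssim\prod_{j>a}w_j^{-1/\{j(j-1)\}}.\tag{5}$$
Because $w_j=O(w_{j+1})$ and $w_j\le2$, we can write $\log(1/w_j)=\sum_{i\ge j}\delta_i+O(1)$ with all $\delta_i\ge0$. Up to additive terms $O(1+\log\log N)$, (5) becomes
$$\sum_{i>a}(i-1)\delta_i\le\log N,\qquad\log\|B\|\le\sum_{i>a}\Big(\frac1a-\frac1i\Big)\delta_i .$$
Since $1/a-1/i\le(i-1)/\gamma$, this proves (b). ∎

*Proof of Theorem 2.* Take a nonzero invisible measure with at most $N$ atoms, where $N\ge3$, and reduce it to $s$ columns by Lemma 2. Fix a value of $(\Psi,\sigma^2)$ that occurs. Let $F\subset\mathbb R^{s-1}$ consist of the nonintercept parts of $\beta$ among the atoms with this value.

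Apply Proposition 1 with $a=m-1$ and $k=s-1$, so that $\gamma=\varphi$. Let $R$ be the largest absolute entry of $B$, and suppose that $2R\le K-1$. Form $X$ from the row $(1,R\mathbf 1^T)$ and the rows $(1,R\mathbf 1^T+B_{t\cdot})$. This design has positive probability. Any $m$ of its columns that include the intercept are independent.

The value $\Gamma_X(\theta)$ determines $\sigma^2$, and hence the column space of $X\Psi X^T$. That space is spanned by the columns in $T$. It contains no other column, since $|T|<m$. So $T$ is determined, and then $\Psi$.

The mean $X\beta$ determines the image of the slopes under $B$. Once the slopes are known, it also determines the intercept. An atom with the chosen $(\Psi,\sigma^2)$ and slopes $b^*$ therefore shares its image with no other atom. This contradicts invisibility.

Hence $K-1<2CN^{1/\varphi}(\log N)^C$, and (3) gives the bound. Finally, $(1-1/m)(1-1/k)(1-2/k)\ge1-4/m$ for $k>m$, so $\varphi\ge(1-4/m)\Phi$. ∎

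### S4 | Proof of Theorem 3

Call a vector *$K$-level* if its entries lie in $\{0,\dots,K-1\}$.

**Lemma 4.** *Let $Q\ge K$ be a prime with $Q^r\le K^{k-1}/(512k^2)$. Let $c_1,\dots,c_r$ be independent and uniform on $\{0,\dots,Q-1\}^k$. With probability at least $1/2$, the $K$-level solutions of $c_1\cdot x\equiv\dots\equiv c_r\cdot x\equiv0\pmod Q$ span $\mathbb R^k$.*

*Proof.* Put $H=Q^rK^{-k}\sum xx^T$, summed over the solutions. Each nonzero $x$ is a solution with probability $Q^{-r}$. Hence $EH$ is the second moment matrix of a uniform $K$-level vector, and $EH\succeq(K^2/16)I$.

The events for two nonzero vectors are independent unless the vectors are proportional modulo $Q$. Each vector has at most $K$ such partners. Therefore $E\|H-EH\|_F^2\le k^2K^{5-k}Q^r$. By Markov's inequality, $H$ is singular with probability at most $256k^2K^{1-k}Q^r\le1/2$. ∎

Bárány *et al.* (2001) counted the hyperplanes spanned by lattice points in fixed dimension. We need a count for dense subsets in growing dimension. Our treatment of large primes follows the idea of Ekedahl's (1991) sieve.

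**Lemma 5.** *Let $k$ be sufficiently large, $Q\ge k^3$ and $t=k-\lceil\sqrt k\rceil$. If $\mathcal G\subset\{0,\dots,Q-1\}^k$ has at least $Q^k/k$ elements, its subsets span at least $(Q/k^6)^{kt}$ different linear subspaces.*

*Proof.* Let $L$ be spanned by fewer than $t$ points of the box, and let $u$ be uniform on the box. We first show that, with probability $1-o(1/k)$ uniformly in $L$,
$$\operatorname{dist}(u,L)\ge Q/k^3\quad\text{and the image }\bar u\text{ of }u\text{ in }\mathbb Z^k/(L\cap\mathbb Z^k)\text{ is primitive}.\tag{6}$$

A unit normal to $L$ has an entry of size at least $k^{-1/2}$. Conditioning on the other coordinates of $u$ shows that the distance condition fails with probability $O(k^{-5/2})$.

If a prime $\ell$ divides $\bar u$, then $u$ modulo $\ell$ lies in a fixed subspace of codimension at least $\sqrt k$. This has probability at most $(\lceil Q/\ell\rceil/Q)^{\sqrt k}$. For $\ell\le Q$ the base is at most $\min(2/3,2/\ell)$, so these primes contribute $O\{(2/3)^{\sqrt k}\}$ in total.

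For primes $\ell>Q$, choose $i$ with $e_i\notin L$. Cramer's rule gives nonzero integer vectors $f,f'\perp L$ with entries bounded by $(kQ)^k$, $f_i\ne0$ and $f'_i=0$. A prime that divides $\bar u$ divides both $f\cdot u$ and $f'\cdot u$.

We have $f'\cdot u\ne0$ except with probability at most $1/Q$. Condition on all coordinates except $u_i$, with $f'\cdot u\neq 0$. Only $O(k)$ primes above $Q$ divide $f'\cdot u$. Each of them that does not divide $f_i$ divides $f\cdot u$ with conditional probability at most $1/Q$. The $O(k)$ primes above $Q$ that divide $f_i$ each contribute at most $Q^{-\sqrt k}$, by the unconditional bound above. The large primes thus contribute $O(k/Q)$, which proves the claim.

Now choose $u_1,\dots,u_t\in\mathcal G$ successively, each satisfying (6) for the span of its predecessors. There are at least $\{Q^k/(2k)\}^t$ such sequences. Each is a basis of the integer points in its span, with determinant at least $(Q/k^3)^t$.

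The fundamental parallelepipeds placed at the box points of that span are disjoint and lie in a ball of radius $k^2Q$. The span therefore contains at most $(2k^5)^t$ box points, and arises from at most $(2k^5)^{t^2}$ sequences. Dividing gives the result. ∎

*Proof of Theorem 3.* The upper bound follows from Theorem 1. For the lower bound, put $r=s-m$. Take a nonzero invisible measure with $N$ atoms and reduce it to $s$ columns by Lemma 2.

*Step 1: removing the random effects.* Choose an atom whose random-effect set $T$ is maximal. Reserve $|T|$ waves for the rows $e_0$ and $e_0+e_j$, $j\in T\setminus\{0\}$. For any design containing these rows, $\Gamma_X(\theta)$ determines $(\sigma^2,\beta_T,\Psi_{TT})$.

Restrict the measure to the atoms that agree with the chosen one in these quantities. Its image under each such design is still zero. By maximality, all its atoms have the same $\Psi$.

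Put $a=m-|T|$ and $k=a+r$. The remaining coordinates of $\beta$ carry a nonzero signed measure $\nu$ on $\mathbb R^k$, whose image under every $K$-level $a\times k$ matrix is zero. Thus
$$F(\xi)=\int e^{\xi\cdot b}\,d\nu(b)$$
is a nonzero exponential sum with at most $N$ terms. It vanishes on every subspace spanned by $a$ $K$-level vectors.

*Step 2: a random family of such subspaces.* Let $h=1+\lceil\log_2k\rceil$. On $3h$ coordinates $(\alpha_i,\alpha_i',\zeta_i)_{0\le i<h}$, consider the form
$$\lambda=\sum_iK^i(\alpha_i+\alpha_i'-\zeta_i).$$
Its kernel is spanned by the $K$-level vectors
$$e_{\alpha_i}+e_{\zeta_i},\quad e_{\alpha'_i}+e_{\zeta_i}\quad(i<h),\qquad(K-1)e_{\alpha_i}+e_{\alpha_i'}+e_{\zeta_{i+1}}\quad(i<h-1).$$
Indeed, they lie in the kernel, and a form vanishing on them is determined by its value at $e_{\zeta_0}$. Also, every integer in $[0,K^h)$ is the value of $\lambda$ at a $K$-level vector.

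Split the $k$ coordinates into $r$ such blocks, with forms $\lambda_1,\dots,\lambda_r$, and a main block $x$ of size $k_0=k-3hr$. The assumptions give $k_0=\{1+o(1)\}m$.

By Bertrand's postulate, choose a prime $Q\in[Y/2,Y]$, where $Y=\{K^{k_0-1}/(512k_0^2)\}^{1/r}$. Then
$$\log Q=\{1+o(1)\}(m/r)\log K,\qquad\log Q/\log m\to\infty.\tag{7}$$
In particular, $Q\ge\max(K,k_0^3)$ for large $m$. Draw $c_1,\dots,c_r$ as in Lemma 4, in dimension $k_0$, and put
$$W_i=\{\xi\in\mathbb R^k: c_l\cdot x=Q\lambda_l\text{ for all }l\le i\}.$$

For a $K$-level solution $x$ of the congruences, each $c_l\cdot x/Q$ is an integer in $[0,k_0K)\subset[0,K^h)$. So $x$ extends to a $K$-level vector of $W_r$. If the solutions span $\mathbb R^{k_0}$, these extensions and the block kernels span $W_r$, which has dimension $a$. Hence $F$ vanishes on $W_r$ with probability at least $1/2$.

*Step 3: counting chambers.* The function $F$ does not vanish on $W_0=\mathbb R^k$. Some index $i$ is therefore the first at which it vanishes with probability at least $1/(2r)$. We can thus fix $c_1,\dots,c_{i-1}$ so that $F\not\equiv0$ on $W=W_{i-1}$, while $F$ vanishes on the hyperplanes
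$$W\cap\{c\cdot x=Q\lambda_i\},\qquad c\in\mathcal G,$$
for a set $\mathcal G$ of density at least $1/(2r)\ge1/k_0$.

Write $F|_W$ with distinct exponents and nonzero coefficients. If one exponent is strictly largest at $\xi$, then $F(\tau\xi)\ne0$ for large $\tau$, so $\xi$ lies on none of these hyperplanes. The regions where a given exponent is strictly largest are convex, number at most $N$, and have dense union. The arrangement therefore has at most $N$ chambers.

By Zaslavsky (1975), the number of chambers is the sum of the absolute values of the Möbius function over all intersections of the hyperplanes. Each term is at least one, so there are at most $N$ intersections. Zuev (1989) used the same inequality to count threshold functions.

The coordinates of $x$ and the form $\lambda_i$ are linearly independent on $W$. Subsets of $\mathcal G$ with different spans thus give different intersections. Lemma 5 and (7) yield
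$$\log N\ge k_0\big(k_0-\lceil\sqrt{k_0}\rceil\big)\log(Q/k_0^6)=\{1+o(1)\}\,m^3\log K/r .$$
The theorem follows from (3). ∎

### S5 | Proof of Theorem 4

Under either design condition, the following holds.

**(∗)** *For every nonzero $(b,\Delta,\delta)$ with $\Delta$ symmetric, two consecutive waves $x,x'$ give $(x\cdot b,\ x^T\Delta x',\ x^T\Delta x+\delta)\ne0$ with positive probability, conditionally on the earlier waves.*

Indeed, a wave is never conditionally confined to a proper subspace. If $\Delta\ne0$, then with positive probability $\Delta x\ne0$ and $x^T\Delta x'\ne0$. If $\Delta=0$, use the first or third entry.

Take a nonempty set of fewer than $2^{h+1}$ components, and reveal the waves in pairs. Track a class of components whose means and covariances agree so far. If it has two members, (∗) shows that the next pair splits it with positive probability. We then pass to its smallest part. With positive probability, $2h$ waves isolate one component. Hence
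$$N^*\ge2^{\lfloor m/2\rfloor+1},\tag{8}$$
and (3) gives the lower bound.

For equality, put $h=\lfloor m/2\rfloor$. At each wave, draw a level $(j,i)$ uniformly from $\{0,\dots,h\}\times\{0,1\}$. Code it by the intercept, the indicators of the pairs $j=1,\dots,h$, and the indicators of the levels $(j,1)$, $j=0,\dots,h$. The $2h+2$ code vectors are linearly independent. After adding any number of independent fair binary covariates, (D2) holds with $\kappa$ depending only on $m$.

Let $z_{ji}$ be independent standard normal variables. For $\omega\in\{0,1\}^{h+1}$, give the levels the effects $u_{j0}=z_{j0}$ and $u_{j1}=z_{j\omega_j}$. In our coding, the random effects are $u_{00}$, $u_{j0}-u_{00}$ and $u_{j1}-u_{j0}$. The last vanishes exactly when $\omega_j=0$, and the nonzero ones have a positive definite covariance. Take $\beta=0$ and $\sigma^2=1$.

Since $m<2h+2$, every design misses some level $(j,i)$. The law of $y$ given that design does not depend on $\omega_j$. Flipping $\omega_j$ shows that the uniform mixtures over even and odd parity give the same law. Each has $2^h$ clusters, and different $\omega$ have different sets of random effects. ∎

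### S6 | Proof of Theorem 5

Let $\rho$ be the Euclidean distance between two members of $\mathcal P$, minimized over relabelings. Let $h$ be the Hellinger distance between their laws. We first show that $h\ge c\rho$, uniformly in $p$ and in the design.

Suppose instead that $h/\rho\to0$ along a sequence. Each pair involves at most $2Gs$ columns, so after relabeling columns we may work in a fixed dimension. Pass to a subsequence along which the parameters converge and the design laws converge weakly.

The limiting design satisfies the same condition. For (D2), this holds because the condition is equivalent to
$$E\{(x_{tJ}x_{tJ}^T-\kappa^{|J|}I)f(x_1,\dots,x_{t-1})\}\succeq0\quad\text{for all continuous }f\ge0.$$
The two limiting mixtures have the same law. Since $G<G^*$, they coincide, and $\rho\to0$.

Match the labels. Along a further subsequence,
$$\big(\pi_g'-\pi_g,\ \pi_g(\theta_g'-\theta_g)\big)/\rho\to(a_g,v_g),$$
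and the limits are not all zero. Write $\phi_g$ for the limiting density in (1). The $L^1$ distance is $O(h)$, and the Taylor expansion of the densities in $L^1$ is uniform over bounded $X$. Therefore
$$\sum_g(a_g\phi_g+\partial_{v_g}\phi_g)=0\quad\text{for almost every }X.$$

A derivative of a Gaussian density is that density times a polynomial in the centered response. The quadratic and linear parts of this polynomial determine the changes in covariance and mean. By Lemma 1, every class $\mathcal A$ of components with a common value of $\Gamma_X$ thus satisfies
$$\sum_{g\in\mathcal A}a_g=0,\qquad\Gamma_X\Big(\sum_{g\in\mathcal A}v_g\Big)=0.\tag{9}$$

Some coordinate of $(a_g,v_g)$ defines a nonzero signed measure with at most $G$ atoms. It is not invisible for the first $m-2$ waves, by (8) in case (a) and by (3) in case (b). With positive probability, these waves therefore produce a class $\mathcal A$ with $\sum_{\mathcal A}(a_g,v_g)\ne0$. This class is a union of classes for all $m$ waves, so it satisfies (9). That contradicts (∗) for the last two waves, and proves $h\ge c\rho$.

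The set $\mathcal P$ is a union of at most $(2p)^{Gs}$ bounded sets of bounded dimension. On each, the square root of the density is Lipschitz in the parameters, with a square-integrable Lipschitz factor. This holds because the means and covariances are bounded and the covariances are at least $\kappa I$. The Hellinger bracketing entropy hence satisfies $\mathcal H(u)\le C\log(2p/u)$ for $u\le1$.

Theorem 1 of Wong and Shen (1995) gives absolute constants $c_2,c_3,c_4$ with the following property. If
$$\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}\mathcal H^{1/2}(u/c_3)\,du\le c_4\sqrt n\,\epsilon^2,$$
then the maximum likelihood estimator has Hellinger error at least $\epsilon$ with probability at most $4e^{-c_2n\epsilon^2}$. The condition holds for $\epsilon^2=C'\log(np)/n$ with $C'$ large. Together with $h\ge c\rho$, this gives the rate.

Every diagonal entry of $\Psi_g$ and $\hat\Psi_g$ is either zero or at least $\kappa$. Consistency therefore gives correct selection of the random effects. The statement about thresholded fixed effects follows in the same way. ∎
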